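# Colonel Blotto with Battlefield Poker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sided two-level Colonel Blotto games with continuous soldiers, randomized allocations and the sum aggregator. Each battlefield hosts a *showdown game*: any finite zero-sum game whose payoffs depend on the allocations only through who has more soldiers, and in which having more never hurts. We attach to each battlefield a poker game with uniform hands. Under an explicit condition that no battlefield is too large for the weaker budget, the Blotto game has an exact Nash equilibrium, and its value is the sum of the poker values. Unless soldiers have no marginal worth, each equilibrium marginal we construct consists of an atom at zero and a nonincreasing step density. If, in addition, the condition holds with slack 5/2, there are no other equilibria. Without the condition, each player can guarantee the sum of the poker values up to the largest swing of one battlefield. As an application, we solve winner-takes-all Blotto with doubling in closed form under our condition.

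## 1 Introduction

In a Colonel Blotto game, two players divide soldiers among battlefields, and the larger force takes each one. When soldiers are divisible and no battlefield is too valuable, the solution is well understood. Both players use uniform marginals, except that the weaker player abandons each battlefield with some probability (Gross and Wagner 1950; Roberson 2006; Perchet, Rigollet, and Le Gouic 2022).

Afiouni et al. (2025) add a second level of play. After allocating in secret, the players meet in a zero-sum subgame on every battlefield. For continuous soldiers, they show that equilibria with deterministic allocations can fail to exist, and they leave randomized allocations open.

In this paper, we keep the classical comparison of forces, allow arbitrary subgames, and ask: *what replaces the uniform distribution, and can it be read off from the subgame?* The two levels appear inseparable. The best tactic depends on the opponent's allocation, and the worth of a soldier depends on both players' tactics.

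They can nevertheless be separated. Remove the soldiers from a battlefield, deal each player a private uniform hand, and treat the higher hand as the larger force. If the budget ratio is $r\le1$, give the weaker player a void hand with probability $1-r$. The result is a poker game. To play Blotto, a player deals herself a hand on each battlefield, plays it as in poker, and sends soldiers in proportion to what the hand is worth above the lowest hand.

Our contributions, all for showdown games under the sum aggregator, are summarized in Table 1. First, we show that this worth is the same function of the hand for both players, even in asymmetric subgames, and that it is convex and piecewise linear. Second, we use convexity to correlate the hands so that the budget is met on every draw. This gives exact equilibria whenever the weaker player can afford the largest allocation $T$ that the recipe calls for. Third, we characterize all equilibria when there is more slack, and give approximate results for arbitrary instances and for discrete soldiers.

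| Assumption | Conclusion |
|---|---|
| None | Poker value guaranteed up to one battlefield's swing (Theorem 4) |
| $m^1\ge T$ | Exact equilibrium, with the poker value (Theorem 3) |
| $m^1\ge T$ | Error bound for discrete soldiers; approximation scheme (Theorem 6) |
| $m^1\ge\frac52T>0$ | All equilibria come from poker; marginals are unique (Theorem 5) |

*Table 1: Results. Here $m^1$ is the smaller budget.*

**Related work.** The closest result is that of Perchet, Rigollet, and Le Gouic (2022). For classical battlefields with common values $v_i$, they obtain an equilibrium when $\max_i v_i\le\frac r2\sum_i v_i$. This is the one-action case of Theorem 3, and we take from them the idea of coupling marginals by the theorem of Wang and Wang (2016). Bichler and Ghosh (2026) give exact samplers in that regime and an approximation scheme for all classical instances. Roberson (2006) uses a linear price for soldiers, as we do, and treats uniqueness for identical battlefields. None of these works has subgames. Paarporn et al. (2019) study Lotto games with private types, which are drawn by nature and not chosen.

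Poker with uniform hands goes back to Borel and von Neumann (see Ferguson and Ferguson 2003). The step structure in Proposition 1 parallels that of separated continuous linear programs (Weiss 2008); we prove it directly. We know of no earlier reduction of Blotto games to poker.

## 2 Preliminaries

There are $n$ battlefields and budgets $0<m^1\le m^2=m$. The ordering is without loss of generality. Put $\rho^j=m^j/m$ and $r=\rho^1=\rho^1\rho^2$. Player 2 maximizes, and Player 1 minimizes, the sum of the expected battlefield payoffs.

A strategy of player $j$ has two parts. The first is a distribution over allocations $\sigma^j\in\mathbb R^n_{\ge0}$ with total $m^j$. The second is, for each battlefield $i$, a mixed action $\delta^j_{i,x}$ on a finite set $\mathcal A^j_i$, which depends measurably on her own soldier count $x$ there. Payoffs depend on a strategy only through the law of the pair (soldiers, action) on each battlefield.

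**Definition 1.** Subgame $G_i$ is a *showdown game* if there are matrices $L_i\le E_i\le W_i$ (entrywise) such that its payoff matrix is $W_i$ when $\sigma^2_i>\sigma^1_i$, is $E_i$ at a tie, and is $L_i$ otherwise. Its *swing* is $D_i=W_i-L_i$.

All subgames in this paper are showdown games. They include, in normal form, all finite betting games that end in a fold or a comparison of forces. Let $\overline D_i$ and $\underline D_i$ be the largest and smallest entries of $D_i$, and let $\overline D=\max_i\overline D_i$.

We write $j,k$ for the two players in either order, with actions $a$ and $b$. Player $j$ receives $B^j_i(a,b)$ when outnumbered, where $B^2_i=L_i$ and $B^1_i=-W_i$. She receives $B_i^j(a,b)+D_i(a,b)$ when she has more soldiers. Matrices are extended bilinearly. A strategy of $k$ *holds $j$ to $c$* if no strategy of $j$ earns more than $c$ against it.

We use two known results.

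**Theorem 1** (special case of Sion 1958). *Let $f$ be defined on a product of two nonempty compact convex subsets of normed spaces, and be affine and continuous in each variable separately. Then $f$ has a saddle point.*

**Theorem 2** (Wang and Wang 2016; Zimin 2020, Theorem 1.1.3). *Let $\mu_1,\dots,\mu_n$ be probability laws with nonincreasing densities on their supports $[0,t_i]$, and let $M$ be the sum of their means. If $\max_i t_i\le M$, they have a coupling whose coordinates sum to $M$ almost surely.*

Theorem 2 also allows atoms at zero, including laws concentrated there. To see this, spread each atom uniformly over $[0,\eta]$, which only raises the means, and take a weak limit of the couplings as $\eta\to0$.

## 3 Poker on a Single Battlefield

In the *poker game* of battlefield $i$, each player $j$ privately and independently draws a hand from the law $\nu^j$. This law has mass $1-\rho^j$ at $0$ and density $\rho^j$ on $(0,1]$. The players then play $G_i$, with hands in place of soldiers. Ties have probability zero.

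A *plan* is a measurable map $\tau$ from hands to mixed actions. Against a plan $\tau$ of player $k$, define
$$
C(q)=\int_{[0,q]}\tau\,d\nu^k,\qquad w(a,q)=B_i^j(a,C(1))+D_i(a,C(q)),\qquad R_\tau(q)=\max_a w(a,q).
$$
Here $w(a,q)$ is the payoff to $j$ from action $a$ and hand $q$ if she wins ties. Her best response earns $\int R_\tau\,d\nu^j$.

**Proposition 1.** *The poker game has optimal plans. There is a continuous, convex, nondecreasing function $H_i$ on $[0,1]$, with finitely many linear pieces and $H_i(0)=0$, such that:*

1. *for either player $k$ and every optimal plan $\tau$ of $k$, we have $R_\tau(q)=R_\tau(0)+\rho^kH_i(q)$;*
2. *for every optimal pair, $H_i'(q)=D_i(\tau^1(q),\tau^2(q))$ almost everywhere;*
3. *each player has an optimal "step plan", which is constant on the interior of each maximal linear piece of $H_i$.*

Thus the marginal worth of a hand is the swing between two players who both hold it. Let $p^j_i$ be the poker value to player $j$, and put
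$$
P^j=\sum_i p^j_i,\qquad \Lambda=\sum_i\int_0^1H_i .
$$
Note that $P^1=-P^2$. For every optimal plan $\tau$ of $k$, part 1 gives
$$
p^j_i=R_\tau(0)+r\int_0^1H_i. \tag{1}
$$

## 4 Colonel Blotto with Continuous Soldiers

### 4.1 Existence and Value

**Definition 2.** The game is *balanced* if $\max_iH_i(1)\le r\Lambda$. When $\Lambda>0$, set
$$
X_i(q)=\frac{m\,H_i(q)}{\Lambda},\qquad T_i=X_i(1),\qquad T=\max_iT_i,
$$
so that balance means $T\le m^1$. A *lift* of plans $\tau_1,\dots,\tau_n$ of player $k$ is a strategy whose pair (soldiers, action) on each battlefield $i$ is distributed as $(X_i(q),b)$, where $q\sim\nu^k$ and $b\sim\tau_i(q)$.

By Proposition 1, the inequality $2\overline D\le r\sum_i\underline D_i$ implies balance. So does taking sufficiently many copies of any one showdown game, for fixed $r$.

The following lemma turns poker guarantees into Blotto guarantees. Lifts are the case $\psi_i=H_i$.

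**Lemma 1.** *Let $\tau_i$ be optimal plans of player $k$. Let $\psi_i\ge H_i$ be continuous, convex, nondecreasing and piecewise linear, with $\psi_i(0)=0$ and $\Psi=\sum_i\int_0^1\psi_i>0$. Consider the laws of $(m\psi_i(q)/\Psi,\,b)$, where $q\sim\nu^k$ and $b\sim\tau_i(q)$.*

*Player $k$ has a strategy with these laws if and only if $\max_i\psi_i(1)\le\rho^k\Psi$. Against any such strategy, $x$ soldiers on battlefield $i$ earn player $j$ at most*
$$
R_{\tau_i}(0)+\rho^k\min\{\Psi x/m,\;H_i(1)\}, \tag{2}
$$
*whatever her action and even if she wins ties. In particular, the strategy holds $j$ to $P^j+r(\Psi-\Lambda)$.*

**Theorem 3.** *A balanced game has a Nash equilibrium, and its value to Player 2 is $P^2$. If $\Lambda>0$, every choice of optimal plans has a lift, and every pair of such lifts is an equilibrium.*

In a lift, player $k$'s marginal on battlefield $i$ has a possible atom at zero and density $\rho^k\Lambda/(mH_i'(q))$ at the point $X_i(q)>0$. With step plans, both the marginals and the tactics therefore have finite descriptions. Neither depends on the tie matrices $E_i$.

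When balance fails, the formula is off by at most one battlefield, however many there are.

**Theorem 4.** *In every game, balanced or not, each player $k$ can hold her opponent $j$ to $P^j+\overline D$.*

This error bound is tight up to a factor of two. On a single classical battlefield with $r<1$, Player 2 wins surely, while the poker value is lower by $r\overline D/2$.

### 4.2 Uniqueness

Hard budgets restrict the opponent's deviations, so there could be optimal strategies unrelated to poker. With enough slack there are none.

**Theorem 5.** *Suppose that $\Lambda>0$ and $m^j\ge\frac52T$. A strategy of the other player $k$ holds $j$ to $P^j$ if and only if it is a lift of optimal plans. Consequently, for $\Lambda>0$:*

1. *if $m^1\ge\frac52T$, the Nash equilibria are exactly the pairs of lifts of optimal plans;*
2. *if $m^2\ge\frac52T$, Player 1 can hold Player 2 to $P^2$ if and only if the game is balanced.*

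We have not optimized the constant $5/2$, but some slack is needed. With two identical classical battlefields, equal budgets and evenly split ties, we have $T=m$, and every allocation is optimal.

Finally, the shape found in Theorem 3 is the only restriction on marginals.

**Corollary 1.** *Fix $r$. Let $\mu$ consist of an atom at zero of mass in $[0,1)$ and a nonincreasing density with finitely many steps on a bounded interval $[0,t]$. In some game with identical battlefields, every equilibrium gives Player 2 the marginal $\mu$, up to scale, on every battlefield.*

## 5 Colonel Blotto with Discrete Soldiers

Afiouni et al. (2025, Proposition 2) solve the discrete sum-aggregated game by a linear program. Its size is polynomial in the numbers of battlefields, actions and soldiers. For balanced showdown games, the next result identifies the limit of its value as the budgets grow at a fixed ratio. Note that $\Lambda\le\frac12\sum_i\overline D_i$.

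**Theorem 6.** *Consider a balanced game.*

1. *If the budgets are integers, the value with discrete soldiers is within $n\Lambda/m$ of $P^2$.*
2. *For rational data and continuous soldiers, a strategy of either player that holds her opponent $j$ to $P^j+\varepsilon\Lambda$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

Bichler and Ghosh (2026) show that an equilibrium on a fine grid need not approximate a continuous one. In part 2 we avoid this difficulty by giving all ties to the opponent.

## 6 Examples

**Doubling.** In the experiments of Afiouni et al. (2025), each player may double the stakes of a battlefield. They choose the winner by a lottery, whereas we award the battlefield to the larger force. The players pick $a,b\in\{1,2\}$, and the loser pays $v_iab$, where $v_i>0$ and $\sum_iv_i=1$. In this example and its proof, $r^2$ denotes the square of $r$.

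**Proposition 2.** *In the doubling poker game, it is optimal for player $j$ to double exactly on hands above $\theta_j$. The slope of $H_i$ is $2v_i$ below $\theta_2$, then $4v_i$ up to $\theta_1$, and then $8v_i$. The Blotto game is balanced exactly when $\max_iv_i\le\beta$, and it then has value $P^2$, where:*

| | $\theta_1$ | $\theta_2$ | $\beta$ | $P^2$ |
|---|---|---|---|---|
| $r\ge2/5$ | $\frac{7r-1}{9r}$ | $\frac{10r-4}{9r}$ | $\frac{5r^2+1}{12r+6}$ | $\frac{2(1-r)(1+5r)}{9r}$ |
| $r\le2/5$ | $\frac12$ | $0$ | $\frac{5r}{12}$ | $2-\frac{5r}2$ |

For example, take $v_i$ proportional to $i$, budgets in the ratio $2:1$, and $n\ge10$. The stronger player earns exactly $7/9$, compared with $1/2$ without doubling.

**Feints.** Let each battlefield be von Neumann's poker. Both players ante 1. Player 2 checks or bets 2, and after a bet Player 1 calls or folds. For $r=1$, Player 2 optimally bets below $1/9$ and above $7/9$, Player 1 calls above $5/9$, and the value is $1/9$ (Ferguson and Ferguson 2003).

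Thus $H_i$ has slopes $0,2,6$, with breaks at $1/9$ and $7/9$. It follows that $H_i(1)=8/3$ and $\int H_i=8/9$. With equal budgets and $n\ge3$, the Blotto value is therefore $n/9$. In this equilibrium every bluff is made on a battlefield to which the bluffer has sent no soldiers.

## 7 Conclusion

Balanced Blotto games with showdown subgames separate into one poker game per battlefield. Poker determines the tactics, the marginals and the value, and the hard budget only requires correlating the hands. We have not determined the exact value of unbalanced games. Our results also do not cover the min aggregator, or subgames that depend on the margin or ratio of the forces.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We omit the index $i$.

*Existence.* The paths $C$ that arise from plans of $k$ are exactly those whose coordinates are nonnegative, nondecreasing, and sum to $1-\rho^k+\rho^kq$. These paths are Lipschitz. They form a convex set that is compact in the uniform norm, by the Arzelà–Ascoli theorem. For a fixed plan of $j$, the formula for $w$ shows that the payoff is affine and continuous in $C$. The same holds with the players exchanged, so Theorem 1 applies.

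*Convexity.* Replacing $C$ by its chord on an interval $[q_1,q_2]$ gives another admissible path, with the same $C(1)$. Each $w(a,\cdot)$ becomes affine on that interval and is unchanged elsewhere. On the interval, the new $R$ is therefore at most the chord of the old one.

Let $\tau$ be optimal. If the continuous function $R_\tau$ were not convex, it would lie strictly above its chord throughout the interior of some interval. The replacement would then lower $\int R_\tau\,d\nu^j$, which contradicts optimality.

*Slopes.* Fix an optimal pair, and put $s(q)=D(\tau^j(q),\tau^k(q))$. For almost every $q\in(0,1)$, three facts hold:

- $R_{\tau^k}$ is differentiable at $q$;
- $C'(q)=\rho^k\tau^k(q)$;
- every $a$ in the support of $\tau^j(q)$ attains $R_{\tau^k}(q)$.

For such $a$, the nonnegative function $R_{\tau^k}-w(a,\cdot)$ vanishes at $q$. Hence $R_{\tau^k}'(q)=\rho^kD(a,\tau^k(q))$. Averaging over $a$ gives
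$$
R_{\tau^k}'(q)/\rho^k=s(q)=D(a,\tau^k(q))\quad\text{for all }a\in\operatorname{supp}\tau^j(q). \tag{3}
$$
This holds for both choices of $k$. Since the functions $R$ are Lipschitz,
$$
\frac{R_{\tau^1}(q)-R_{\tau^1}(0)}{\rho^1}=\int_0^qs=\frac{R_{\tau^2}(q)-R_{\tau^2}(0)}{\rho^2}.
$$
Call this function $H$. The left side does not involve $\tau^2$ and the right side does not involve $\tau^1$, so $H$ is the same for all optimal pairs. It is convex, and it is nondecreasing because $D\ge0$. This proves parts 1 and 2.

*Finiteness.* Suppose that (3) holds for both players at $q$ and $q'$, and that each player's support is the same at the two points. Then
$$
s(q)=D(\tau^j(q'),\tau^k(q))=s(q').
$$
So $H'$ takes finitely many values outside a null set, and the convex function $H$ has finitely many pieces. Replacing $C$ by its chord on each piece does not raise $R$. This gives an optimal step plan. ∎

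### A.2 Proof of Lemma 1

Put $Y_i(q)=m\psi_i(q)/\Psi$. Since $\psi_i$ is convex, the law of $Y_i$ under $\nu^k$ consists of a possible atom at zero and a nonincreasing density on $[0,Y_i(1)]$. The means sum to $\rho^km=m^k$.

The stated condition says that $Y_i(1)\le m^k$ for every $i$, which is clearly necessary. If it holds, Theorem 2 gives a distribution over feasible allocations with these marginals. Take $\delta^k_{i,y}$ to be the conditional law of $b$ given $Y_i=y$.

Now let $j$ use action $a$ and $x$ soldiers on battlefield $i$. Let $q$ be the largest hand with $Y_i(q)\le x$. She wins or ties against exactly the hands in $[0,q]$. As $D_i\ge0$, she earns at most
$$
w(a,q)\le R_{\tau_i}(0)+\rho^kH_i(q).
$$
Since $H_i(q)\le\psi_i(q)\le\Psi x/m$ and $H_i(q)\le H_i(1)$, this proves (2). Summing over an allocation of $m^j=\rho^jm$ soldiers gives at most $\sum_iR_{\tau_i}(0)+r\Psi$. By (1), this equals $P^j+r(\Psi-\Lambda)$. ∎

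### A.3 Proof of Theorem 3

If $\Lambda>0$, apply Lemma 1 with $\psi_i=H_i$. Balance gives its condition for both players. Each lift holds the opponent $j$ to $P^j$, and $P^1+P^2=0$, so any two lifts form an equilibrium.

If $\Lambda=0$, let $k$ use any allocation. On each battlefield, let her play the average action $C(1)$ of an optimal plan $\tau$. Her opponent then earns at most $R_\tau(1)=R_\tau(0)=p^j_i$ there. ∎

### A.4 Proof of Theorem 4

Recall that $H_i(q)\le\overline Dq$. If $r\Lambda\ge\overline D$, the game is balanced and Theorem 3 applies. So assume $r\Lambda<\overline D$.

*Case $rn\ge2$.* Put $\psi_i(q)=(1-t)H_i(q)+t\overline Dq$. As $t$ runs from $0$ to $1$, the quantity $r\Psi$ runs from $r\Lambda$ to $rn\overline D/2\ge\overline D$. Choose $t$ with $r\Psi=\overline D$. Then $\psi_i(1)\le r\Psi$, so Lemma 1 applies to both players. Its error is $r(\Psi-\Lambda)\le\overline D$.

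*Case $rn<2$.* In poker, Player 1 has the higher hand with probability $r/2$. Either player may ignore her hand and play optimally for the matrix $W_i$. Therefore
$$
\operatorname{val}W_i-r\overline D/2\le p^2_i\le\operatorname{val}W_i.
$$
In the Blotto game, Player 1 plays optimally for each $W_i$. She concedes at most $\sum_i\operatorname{val}W_i\le P^2+\overline D$.

If $n\ge2$, Player 2 uses Lemma 1 with $\psi_i(q)=\overline Dq$. Its condition holds because $\Psi=n\overline D/2\ge\overline D$, and its error is at most $r\Psi<\overline D$. If $n=1$, she plays optimally for $W_1$ and earns at least $\operatorname{val}W_1-\overline D\ge P^2-\overline D$. ∎

### A.5 Proof of Theorem 5

Lifts of optimal plans hold $j$ to $P^j$ by Lemma 1. For the converse, fix a strategy $S^k$ that holds $j$ to $P^j$. Write $(Y_i,b_i)$ for its soldiers and action on battlefield $i$.

*Step 1: a test strategy.* Let $\mu_i$ be the law of $X_i(q)$ for $q\sim\nu^j$. By convexity, each mean is at most $T/2$. The means sum to $m^j\ge5T/2$.

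Add battlefields to a first group until its total mean reaches $T$. That total is below $3T/2$, so the remaining group also has total mean at least $T$. Couple each group to a constant sum by Theorem 2, and draw the two groups independently. Together with optimal step plans, this defines a lift $S^j$.

By Lemma 1, $S^j$ holds $k$ to $P^k$. Hence $S^j$ and $S^k$ are mutual best responses, with payoffs $P^j$ and $P^k$.

By (2), player $k$'s payoff from $y$ soldiers on battlefield $i$ is at most an affine function $\ell_i(y)$ of slope $\rho^j\Lambda/m$. The inequality is strict for $y>T_i$. These bounds sum to $P^k$ on every feasible allocation. So, almost surely, the pair $(Y_i,b_i)$ earns exactly $\ell_i(Y_i)$ against $S^j$, and $Y_i\le T_i$.

*Step 2: soldiers have a linear price.* Let $\pi_i(a,x)$ be player $j$'s payoff on battlefield $i$ against $S^k$, for any $x\ge0$. Put $\phi_i(x)=\max_a\pi_i(a,x)$. These functions are nondecreasing in $x$ and constant for $x>T_i$.

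Almost surely under $S^j$, the allocation maximizes $\sum_i\phi_i(x_i)$, and each action attains $\phi_i$. Take $i$ and $i'$ in different groups, and fix $h>0$. Moving $h$ soldiers from $i'$ to $i$ cannot help. By independence,
$$
\phi_i(x+h)-\phi_i(x)\le\phi_{i'}(x')-\phi_{i'}(x'-h) \tag{4}
$$
for $\mu_i\otimes\mu_{i'}$-almost every $(x,x')$ with $x'\ge h$.

Suppose that $T_i,T_{i'}>h$. Both laws have positive density on their supports. The opposite move, from $(x+h,x'-h)$, therefore shows that (4) is an equality almost everywhere on $(0,T_i-h)\times(h,T_{i'})$. Its two sides depend on different variables, so both equal the same constant almost everywhere.

Divide by $h$ and let $h\to0$. The distributional derivatives of $\phi_i$ on $(0,T_i)$ and of $\phi_{i'}$ on $(0,T_{i'})$ are then the same constant. Each group contains a battlefield with $T_i>0$. Using monotonicity, we obtain a single $\lambda\ge0$ and constants $c_i$ with
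$$
\phi_i(x)=c_i+\lambda x\quad\text{on }(0,T_i).
$$
If $T_i=0$, set $c_i=\phi_i(0)$.

For each $i$ and each small $h$, inequality (4) now gives $\phi_i(x+h)\le\phi_i(x)+\lambda h$ for $\mu_i$-almost every $x$. This excludes a jump of $\phi_i$ at $T_i$. It also excludes a jump at $0$ when $\mu_i$ has an atom there. Hence
$$
\phi_i(x)\le c_i+\lambda x\ \text{ for all }x\ge0,\qquad\text{with equality $\mu_i$-almost everywhere.} \tag{5}
$$
Taking expectations under $S^j$ gives $\sum_ic_i+\lambda m^j=P^j$.

*Step 3: the marginals.* Take a maximal linear piece of $H_i$ with slope $s>0$. Let $(e',e)$ be the image of its interior under $X_i$, and let $f$ be the mixed action of $S^j$ there.

The law $\mu_i$ has no positive atoms, and its density on $(e',e)$ is $\rho^j\Lambda/(ms)$. So player $k$'s payoff from action $b$ is affine in $y\in(e',e]$, with slope $\rho^j\Lambda D_i(f,b)/(ms)$. This payoff is at most $\ell_i$, and for $b=b_i$ it touches $\ell_i$ at $Y_i$. Comparing slopes shows that, almost surely,

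- $D_i(f,b_i)=s$ if $Y_i\in(e',e)$;
- $D_i(f,b_i)\ge s$ if $Y_i=e$.

On the other hand, $\pi_i(f,x)=c_i+\lambda x$ almost everywhere on $(e',e)$, and hence everywhere on it by monotonicity. If $x<x'$ lie in this interval and are not atoms of $Y_i$, then
$$
\lambda(x'-x)=\mathbb E\big[D_i(f,b_i)\,\mathbf 1\{x<Y_i<x'\}\big]=s\,\mathbb P(x<Y_i<x').
$$
So $Y_i$ has density $\lambda/s$ on $(e',e)$. An atom at $e$ would make $\pi_i(f,\cdot)$ jump above the bound (5), so there is none.

On $(0,\infty)$, the law of $Y_i$ is therefore $\lambda m/(\rho^k\Lambda)$ times the law of $X_i(q)$ for $q\sim\nu^k$. This factor does not depend on $i$. Both families of means sum to $m^k$, so the factor is $1$, and the two laws coincide.

*Step 4: the tactics.* Put $\tau_i(q)=\delta^k_{i,X_i(q)}$. By Step 3, $S^k$ is a lift of these plans. Against $\tau_i$ we have $w(a,q)\le\pi_i(a,x)$ for every $x>X_i(q)$. So (5) gives $R_{\tau_i}(q)\le c_i+\lambda X_i(q)$, and therefore
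$$
\sum_i\int R_{\tau_i}\,d\nu^j\le\sum_ic_i+\lambda m^j=\sum_ip^j_i.
$$
Each integral on the left is at least $p_i^j$. Thus every $\tau_i$ is optimal.

Part 1 now follows from Theorem 3, since the equilibria of a zero-sum game are the pairs of optimal strategies. Part 2 follows because, by Lemma 1, Player 1 has a lift exactly when $T\le m^1$. ∎

### A.6 Proof of Corollary 1

The quantile function of $\mu$ has the form $H(q)=\max_a(c_a+s_aq)$, with finitely many terms, $s_a\ge0$ and $H(0)=0$. Give Player 1 a single action. Give Player 2 one action for each $a$, with
$$
D(a)=s_a,\qquad L(a)=rc_a-(1-r)s_a.
$$
Then $w(a,q)=r(c_a+s_aq)$, so $H_i=H$. With $n$ copies of this battlefield, $T=mH(1)/(n\int H)$. Theorem 5 applies once $n$ is large. ∎

### A.7 Proof of Theorem 6

Fix a grid size $g>0$, and suppose that $\Lambda>0$. Take a lift of optimal plans of $k$, and round every soldier count down to a multiple of $g$, keeping the actions. Add grid units to battlefield 1 until $\lfloor m^k/g\rfloor$ units are used. Conditioning each action on the new count gives a strategy of the permitted form.

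If $x$ soldiers win or tie against the new count, then $x+g$ soldiers win against the old one. By (2), the new strategy holds $j$ to $P^j+n\Lambda g/m$, even if she wins ties. If $\Lambda=0$, the same bound follows from A.3. Taking $g=1$ for both players proves part 1.

For part 2, take $g=m/\lceil n/\varepsilon\rceil$. Consider the discrete game with $\lfloor m^1/g\rfloor$ and $\lfloor m^2/g\rfloor$ units in which $j$ wins ties. Its value to $j$ is at most $P^j+\varepsilon\Lambda$. The linear program of Afiouni et al. finds an optimal strategy of $k$ in the stated time.

Against this strategy, a real allocation of $j$ does no better than its rounding down with ties won, and unused units could only help her. The guarantee therefore holds in the continuous game. Player $k$ places her remaining soldiers on battlefield 1, which cannot hurt her. ∎

### A.8 Proof of Proposition 2

By scaling, take $v_i=1$. Let $a(q)$ and $b(q)$ be the multipliers of Players 2 and 1 under the stated plans, and note that $\theta_2\le\theta_1$. Player $j$'s payoff at hand $q$ is her own multiplier times $g_j(q)$, where
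$$
g_1(q)=2\int_0^qa-(2-\theta_2),\qquad g_2(q)=1-r+r\Big(2\int_0^qb-(2-\theta_1)\Big).
$$
Both functions are increasing. In both rows of the table, $g_1(\theta_1)=4\theta_1-\theta_2-2=0$. Moreover,
$$
g_2(\theta_2)=1-r+r(2\theta_2+\theta_1-2).
$$
This equals $0$ in the first row, and equals $1-5r/2\ge0$ in the second, where $\theta_2=0$. Each player thus doubles where $g_j>0$ and does not where $g_j<0$, up to null sets. So the plans are optimal.

The swing is $2ab$, so Proposition 1 gives the slopes $2,4,8$. Hence
$$
H(1)=2+2(1-\theta_2)+4(1-\theta_1),\qquad \int_0^1H=1+(1-\theta_2)^2+2(1-\theta_1)^2.
$$
These equal $\frac{8r+4}{3r}$ and $\frac{10r^2+2}{9r^2}$ in the first row. They equal $6$ and $\frac52$ in the second.

Restoring the weights gives $\Lambda=\int H$ and $\beta=r\int H/H(1)$. Finally, Player 1's best payoff at hand $0$ is $-(2-\theta_2)$, so (1) yields $P^2=2-\theta_2-r\int H$. Substitution gives the table, and Theorem 3 completes the proof. ∎
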